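# A direct proof of the generalized decomposition theorem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the generalized decomposition theorem, due to Alber and reproved by Song and Cao, for closed convex cones in real reflexive, strictly convex and smooth Banach spaces. The proof consists of one chain of inequalities and one application of the Hahn–Banach theorem. It needs no variational characterization of either projection. The same argument gives a set-valued decomposition of the elements of any real Banach space along a proximinal closed convex cone. For reflexive, strictly convex and smooth spaces, we also prove the Song–Cao decomposition along a bounded closed convex set by minimizing a function of one real variable.

*Keywords:* Moreau decomposition; Polar cone; Polar set; Metric projection; Generalized projection; Hahn–Banach theorem

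## 1. Introduction

Moreau [12] showed that a closed convex cone $K$ and its polar $K^0$ split every vector of a Hilbert space into orthogonal parts:

$$x=P_Kx+P_{K^0}x,\qquad \langle P_Kx,P_{K^0}x\rangle=0.$$

In a reflexive, strictly convex and smooth Banach space, the second metric projection has to be replaced by the generalized projection $\Pi_{K^0}$. Alber first found a decomposition with one unidentified summand [2], and then [3] the formula

$$x=P_Kx+J^*\Pi_{K^0}Jx,\qquad \langle \Pi_{K^0}Jx,P_Kx\rangle=0,$$

together with its counterpart in the dual space. Song and Cao [15, Theorem 3.1] gave a simpler proof, which takes the decomposition of [2] as known and identifies the missing summand. They also obtained a decomposition along bounded closed convex sets [15, Theorem 3.3].

Combettes and Reyes [6] extended Alber's formula to Legendre functions. Their argument, specialized to cones, is the simplest earlier proof known to us. It converts the variational characterization of $P_K$ into that of $\Pi_{K^0}$, and the bipolar theorem then gives the dual formula. They refer to [4,10,14] for other proofs and applications; we have not compared those texts directly.

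In this paper we show that both variational characterizations can be dropped. The Hahn–Banach functional that proves $K^{00}=K$ already proves the whole theorem (Theorem 3.1). We then note that the argument for the first formula works in any Banach space, which gives a set-valued answer to a question in [15] (Theorem 3.2). Finally, we prove the decomposition along bounded sets without the multiplier rule, conjugate functions or monotone operators (Theorem 3.3).

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $\|\cdot\|$ denotes both norms. The duality mappings are

$$Ju=\{g\in X^*:\langle g,u\rangle=\|g\|^2=\|u\|^2\},\qquad J^*g=\{u\in X:g\in Ju\}.$$

For $u\in X$ and $g\in X^*$ we have $2\langle g,u\rangle\le 2\|g\|\|u\|\le\|g\|^2+\|u\|^2$. Hence

$$2\langle g,u\rangle-\|g\|^2\le\|u\|^2,\quad\text{with equality if and only if } g\in Ju. \tag{1}$$

For a nonempty set $C\subset X$, write

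$$d_C(x)=\inf_{c\in C}\|x-c\|,\qquad C^0=\{g\in X^*:\langle g,c\rangle\le1\ \ \forall c\in C\}.$$

For a cone $K$, the polar $K^0$ consists of the functionals that are nonpositive on $K$. The set $C$ is *proximinal* if the infimum $d_C(x)$ is attained for every $x$.

We use the Hahn–Banach theorem in its basic algebraic form: *if $q:X\to\mathbb R$ is sublinear and $x\in X$, then there is a linear functional $f\le q$ with $f(x)=q(x)$.*

Suppose now that $X$ is reflexive, strictly convex and smooth. The standard facts that give meaning to the decomposition formulas are the following (see [15, Section 2]).

- The space $X^*$ has the same three properties.
- The mappings $J$ and $J^*$ are single-valued and inverse to each other.
- Each nonempty closed convex set $C$ has a unique point $P_Cx$ nearest to $x$.

Alber's *generalized projection* [1] $\Pi_Cx$ is the minimizer of $\|x\|^2-2\langle Jx,y\rangle+\|y\|^2$ over $y\in C$. In $X^*$ the definition uses $J^*$ in place of $J$. Since $J^*Jx=x$, for a nonempty closed convex set $D\subset X^*$ it reads

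$$\Pi_DJx=\operatorname*{arg\,max}_{g\in D}\ \bigl(2\langle g,x\rangle-\|g\|^2\bigr). \tag{2}$$

We use nothing about $\Pi$ beyond this definition. In each case below, the proof also shows that the maximizer exists and is unique.

## 3. Generalized decomposition theorem

**Theorem 3.1** (Alber [3]; Song and Cao [15, Theorem 3.1]). *Let $K$ be a nonempty closed convex cone in a real reflexive, strictly convex and smooth Banach space $X$. Then all $x\in X$ and $\phi\in X^*$ satisfy*

$$x=P_Kx+J^*\Pi_{K^0}Jx,\qquad\langle\Pi_{K^0}Jx,P_Kx\rangle=0, \tag{3}$$

$$\phi=P_{K^0}\phi+J\Pi_KJ^*\phi,\qquad\langle P_{K^0}\phi,\Pi_KJ^*\phi\rangle=0. \tag{4}$$

**Proof.** Put $p=P_Kx$ and $r=\|x-p\|=d_K(x)$. By (1), every $g\in K^0$ satisfies

$$2\langle g,x\rangle-\|g\|^2\ \le\ 2\langle g,x-p\rangle-\|g\|^2\ \le\ r^2, \tag{5}$$

with equality throughout if and only if $\langle g,p\rangle=0$ and $g=J(x-p)$.

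Since $K$ is a convex cone, $d_K$ is sublinear, so there is a linear functional $f\le d_K$ with $f(x)=r$. As $d_K\le\|\cdot\|$ and $d_K$ vanishes on $K$, we have $\|f\|\le1$ and $f\in K^0$. For $g=rf$ the left side of (5) is at least $2r^2-r^2=r^2$. Thus this $g$ maximizes the left side and gives equality throughout. By (2),

$$\Pi_{K^0}Jx=g=J(x-p),\qquad\langle g,p\rangle=0,$$

which is (3).

If $x\notin K$, then $f(x)=r>0$, so $x\notin K^{00}$. Since $K\subset K^{00}$ trivially, $K^{00}=K$. Therefore (4) is (3) applied to the cone $K^0$ in $X^*$. $\square$

**Remark.** The functional $f$ is classical. It is the extremal functional in the formula

$$d_K(x)=\max\{\langle f,x\rangle:f\in K^0,\ \|f\|\le1\}$$

from the duality theory of best approximation; see Deutsch and Maserick [7]. The chain (5) is an instance of Fenchel's weak duality, and the equality of the optimal values is contained in [6, Theorem 3.1(i)]. None of these results is assumed above. The simplification lies in reading both projections, their orthogonality and the bipolar identity off the single functional $f$. No derivative, subdifferential or preliminary decomposition is needed.

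After their Theorem 3.2, Song and Cao ask whether a decomposition like that of Theorem 3.1 holds for a proximinal cone in an arbitrary Banach space. There the projections may be set-valued. The right side of (2) still makes sense, so we replace $\Pi_{K^0}Jx$ by the set

$$G_K(x)=\operatorname*{arg\,max}_{g\in K^0}\ \bigl(2\langle g,x\rangle-\|g\|^2\bigr).$$

For earlier work in general Banach spaces, see [13] on metric projections and conical decompositions, and [11] on generalized projections.

**Theorem 3.2.** *Let $K$ be a nonempty proximinal closed convex cone in a real Banach space $X$, and let $x\in X$. Then $G_K(x)\ne\emptyset$. For every point $p\in K$ nearest to $x$ and every $g\in G_K(x)$,*

$$x\in p+J^*g,\qquad\langle g,p\rangle=0.$$

**Proof.** The chain (5) and the construction of $f$ used only that $p$ is a nearest point of a convex cone. Hence $rf\in G_K(x)$, and every $g\in G_K(x)$ gives equality throughout (5). By (1), this means that $\langle g,p\rangle=0$ and $g\in J(x-p)$. $\square$

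**Remark.** Formula (4) has no such extension. For $K=X$ it would require every $\phi\in X^*$ to lie in the range of $J$, and hence to attain its norm. This fails for $X=c_0$ and $\phi=(2^{-n})_{n\ge1}$.

We turn to bounded sets. Here we use the standard description of smoothness as Gâteaux differentiability of the norm away from $0$ (see [8]), in the form

$$\|u+tv\|^2=\|u\|^2+2t\langle Ju,v\rangle+o(t)\qquad(t\to0). \tag{6}$$

Indeed, the function $t\mapsto\|u+tv\|^2-2\langle Ju,u+tv\rangle$ is differentiable at $0$, and by (1) it has a minimum there.

**Theorem 3.3** (Song and Cao [15, Theorem 3.3]). *Let $C$ be a nonempty bounded closed convex set in a real reflexive, strictly convex and smooth Banach space $X$. If $z\in X$ and $Jz\notin C^0$, then the equation*

$$\mu=\bigl\langle J\bigl(z-\mu P_C(z/\mu)\bigr),\ \mu P_C(z/\mu)\bigr\rangle \tag{7}$$

*has exactly one positive solution $\mu$, and*

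$$z=\mu P_C(z/\mu)+J^*\Pi_{C^0}Jz,\qquad \mu=\langle\Pi_{C^0}Jz,\ z-J^*\Pi_{C^0}Jz\rangle. \tag{8}$$

*For $y^*\in X^*\setminus C^0$, the same assertions hold with $J^*y^*$ in place of $z$ and $y^*$ in place of $Jz$.*

**Proof.** Given $\mu>0$, write $a=P_C(z/\mu)$ and $u=z-\mu a$. Then $\mu a$ is the point of $\mu C$ nearest to $z$, and (7) says that $\langle Ju,a\rangle=1$.

To find a solution, consider

$$m(t)=d_{tC}(z)^2+2t,\qquad t\ge0.$$

This function is continuous, because $|d_{tC}(z)-d_{sC}(z)|\le|t-s|\sup_{c\in C}\|c\|$. Since $m(t)\ge2t$, it attains its minimum at some $\mu\ge0$. Choose $c\in C$ with $\langle Jz,c\rangle>1$. By (6),

$$m(t)\le\|z-tc\|^2+2t<\|z\|^2=m(0)$$

for small $t>0$, so $\mu>0$. The function $t\mapsto\|z-ta\|^2+2t$ majorizes $m$ and agrees with it at $\mu$, so its derivative vanishes at $\mu$. By (6), $\langle Ju,a\rangle=1$, and $\mu$ solves (7).

Now let $\mu$ be any positive solution of (7). For $c\in C$ and $0\le t\le1$, the point $\mu a+t\mu(c-a)$ lies in $\mu C$, so $\|u-t\mu(c-a)\|^2\ge\|u\|^2$. By (6), $\langle Ju,c\rangle\le\langle Ju,a\rangle=1$. Thus $Ju\in C^0$. By (1), every $g\in C^0$ satisfies

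$$2\langle g,z\rangle-\|g\|^2\ \le\ 2\mu+2\langle g,u\rangle-\|g\|^2\ \le\ 2\mu+\|u\|^2,$$

with equality throughout exactly when $g=Ju$. Hence $\Pi_{C^0}Jz=Ju$ by (2). The identities $z=\mu a+u$ and $\mu=\langle Ju,z-u\rangle$ are now (8). The second formula in (8) determines $\mu$ from $z$ and $C$, which proves uniqueness.

For the last assertion, take $z=J^*y^*$. $\square$

**Remark.** The proof in [15] obtains $\mu$ as a Lagrange multiplier under Slater's condition. It then expresses $\Pi_{C^0}$ through the resolvent of a maximal monotone operator and inverts the subdifferential of a support function. The minimization of $m$ and inequality (1) replace these steps. In Hilbert space, a related minimization over the dilates of $C$ is used by Bauschke, Bendit and Wang [5] to project onto the homogenization cone. Related scalar equations for gauges appear in [9].
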